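\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\tto}{\rightrightarrows}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\inter}{int}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\dom}{dom}

\title{Local solutions of quasimonotone quasi-variational inequalities:
a correction and an elementary existence proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Aussel and Chaipunya state that a quasimonotone quasi-variational inequality in
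a reflexive space has a local solution whenever its constraint map is locally
reproducible, has locally convex values and has a fixed point. This statement is
false. We add a coercivity condition which is necessary as well as sufficient,
and prove the corrected theorem in every Banach space. The local Minty solution
is found by minimizing one convex function on a polytope, with no fixed point,
KKM or minimax theorem. Their theorems on stability and on
Single-Leader-Multi-Follower games also fail. We give counterexamples, and
direct proofs under additional assumptions.
\end{abstract}

\section{Introduction}

Local solutions of Minty variational inequalities were used by Aussel and
Hadjisavvas \cite{AH} as a tool for solving quasimonotone Stampacchia
inequalities on convex sets. Aussel and Chaipunya \cite{AC} study local
solutions for their own sake, on sets that are only locally convex. They pass to
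quasi-variational inequalities by localizing the reproducible maps of Aussel and
Sagratella \cite{AS}. We regard the following statement
\cite[Theorem 4.3]{AC} as their main theorem. The terms are defined in Sections
\ref{sec:prel} and \ref{sec:local}, and all references to \cite{AC} are to the
arXiv text of February 2024.

\begin{quote}
\textbf{Statement (E).} Let $X$ be a reflexive Banach space and $T:X\tto X^*$ be
quasimonotone. Let $K:X\tto X$ have locally convex values and be locally
reproducible on its nonempty fixed point set. Then the Minty quasi-variational
inequality has a local solution. So does the Stampacchia one, if $T$ is locally
upper sign-continuous.
\end{quote}

Our aim is a simpler proof, but \emph{(E) cannot be proved as stated}: it fails
for $X=\R$, $K\equiv\R$, $T\equiv\{1\}$. It fails even when the values and the
fixed point set of $K$ are compact. We prove instead Theorem \ref{thm:main},
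which drops reflexivity, keeps the other hypotheses and both conclusions, and
adds one coercivity condition. That condition follows from the first conclusion
of (E), so the theorem covers every pair $(T,K)$ for which (E) is true. In a
reflexive space it is automatic when the fixed point set is closed, bounded and
locally convex.

The established route to such results, followed in \cite{AH,AC}, distinguishes
whether or not $T$ is properly quasimonotone. In the first case it applies Ky
Fan's lemma \cite{Fan}, a form of Brouwer's theorem. It then reaches the
Stampacchia inequality through Sion's minimax theorem. Our proof starts from the
remark that quasimonotonicity and coercivity are assumptions of the same kind:
each gives a Minty inequality wherever a certain convex function is positive.
One minimization then treats both. It requires neither proper quasimonotonicity,
nor an intersection theorem, nor a truncated problem whose solution has to be
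extended, and the constraint set need not be closed.

Several ideas are borrowed. The minimal family and the descent step in Theorem
\ref{thm:VI} are those of the elementary proof of the KKM principle for convex
sets by Granas and Lassonde \cite{GL}; see also \cite{BEM}. The averaging at the
end of that proof, and the passage from Minty to Stampacchia solutions, come
from \cite{AH}. We replace Sion's theorem by a sum of squares of positive parts,
a classical device for matrix games \cite{BvN}. Our coercivity condition is of
Karamardian's type \cite{Kar}; minimal conditions of this type for global
Stampacchia solutions are studied in \cite{BHS}. What we add is the joint
treatment of coercivity and quasimonotonicity, the resulting characterization,
and the counterexamples. No result of \cite{AC} is used.

Section \ref{sec:prel} fixes the notation, and Section \ref{sec:local} relates
the solution concepts. Section \ref{sec:exist} contains the existence theorem.
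Sections \ref{sec:stab} and \ref{sec:game}, on which it does not depend, treat
the two other principal statements of \cite{AC}, on stability and on games.

\section{Preliminaries and notations}\label{sec:prel}

Throughout, $X$ is a real Banach space with dual $X^*$. We write $B(x,r)$ for an
open ball and $d(\cdot,W)$ for the distance to a set $W$. A set $A\subset X$ is
\emph{locally convex} if each $x\in A$ has a neighbourhood whose intersection
with $A$ is convex. Then $A\cap B(x,r)$ is convex for all small $r$.

A map $T:X\tto X^*$ is \emph{quasimonotone} on $C$ (by default, on $X$) if
\[
 \ip{x^*}{y-x}>0\ \Longrightarrow\ \ip{y^*}{y-x}\ge0
\]
for all $x,y\in C$, $x^*\in T(x)$ and $y^*\in T(y)$. A map $S:N\tto X^*$ on a
convex set $N$ is \emph{upper sign-continuous} if, for all $x,y\in N$ and with
$x_t=(1-t)x+ty$,
\[
 \inf_{p\in S(x_t)}\ip{p}{y-x}\ge0\ \text{ for all }t\in\,]0,1[
 \quad\Longrightarrow\quad \sup_{p\in S(x)}\ip{p}{y-x}\ge0 .
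\]
We call such an $S$ an \emph{admissible submap} of $T$ on $N$ if each $S(y)$ is
a nonempty $w^*$-compact subset of $T(y)\setminus\{0\}$. Restrictions to convex
subsets remain admissible. The map $T$ is \emph{locally upper sign-continuous}
if every point has a convex neighbourhood on which $T$ has a convex-valued
admissible submap.

For $K:X\tto X$, put $FP(K)=\{x:x\in K(x)\}$. Following \cite{AC}, $K$ is
\emph{locally reproducible} at $z\in FP(K)$ if $z$ has a neighbourhood $U$ such
that
\[
 K(x)\cap U=K(z)\cap U\qquad\text{for all }x\in K(z)\cap U .
\]
Such a $U$ is a \emph{neighbourhood of reproducibility}. Every smaller
neighbourhood of $z$ is one too.

\section{Local solutions of variational and quasi-variational inequalities}
\label{sec:local}

\subsection{Definitions}

\begin{definition}
Let $x\in FP(K)$. We write $x\in LMQVI(T,K)$, and call $x$ a \emph{local Minty
solution}, if for some neighbourhood $V$ of $x$,
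\[
 \ip{y^*}{y-x}\ge0\qquad\text{for all }y\in K(x)\cap V,\ y^*\in T(y).
\]
We write $x\in LSQVI(T,K)$, and call $x$ a \emph{local Stampacchia solution}, if
for some neighbourhood $V$ of $x$ and some $x^*\in T(x)$,
\[
 \ip{x^*}{y-x}\ge0\qquad\text{for all }y\in K(x)\cap V .
\]
When $K\equiv C$, the first set is denoted by $LMVI(T,C)$, and $MVI(T,C)$
consists of its points for which one can take $V=X$.
\end{definition}

\begin{definition}
A set $C\subset FP(K)$ is \emph{$K$-open} if each $x\in C$ has a neighbourhood
$V$ such that $K(x)\cap V\subset C$.
\end{definition}

\subsection{Interrelations}

The definitions give at once
\begin{equation}\label{eq:incl}
 LMVI(T,C)\subset LMQVI(T,K)\qquad\text{for every $K$-open set }C .
\end{equation}
The only role of local reproducibility is to supply such sets. Part a) below is
the observation behind the reduction to variational inequalities in \cite{AC}.

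\begin{proposition}\label{prop:open}
Let $K$ be locally reproducible on $FP(K)$. The following sets are $K$-open:
\begin{enumerate}[label=\upshape\alph*)]
\item $K(z)\cap U$, where $U$ is an open neighbourhood of reproducibility at
$z\in FP(K)$;
\item $FP(K)\cap O$, where $O$ is open.
\end{enumerate}
\end{proposition}

\begin{proof}
a) If $x\in K(z)\cap U$, then $K(x)\cap U=K(z)\cap U$. Hence $x\in K(x)$, and we
can take $V=U$.

b) Given $x\in FP(K)\cap O$, choose an open neighbourhood of reproducibility
$V\subset O$ at $x$. By a), $K(x)\cap V\subset FP(K)\cap O$.
\end{proof}

Next we pass from Minty to Stampacchia solutions.

\begin{lemma}\label{lem:MS}
Let $S$ be an admissible submap of $T$ on a convex set $N$. Let $x\in N$ satisfy
$\ip{y^*}{y-x}\ge0$ for all $y\in N$ and $y^*\in S(y)$. Then
\begin{equation}\label{eq:weak}
 \max_{p\in S(x)}\ip{p}{y-x}\ge0\qquad\text{for all }y\in N .
\end{equation}
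If $S(x)$ is convex, a single $p\in S(x)$ satisfies $\ip{p}{y-x}\ge0$ for all
$y\in N$.
\end{lemma}

\begin{proof}
Since $x_t-x=t(y-x)$, the assumption at $x_t$ and upper sign-continuity give
\eqref{eq:weak}. The maximum is attained by compactness.

Suppose that $S(x)$ is convex and that no single $p$ works. By compactness there
are $y_1,\dots,y_n\in N$ such that
\[
 g(p)=\sum_i\max\{0,\ip{p}{x-y_i}\}^2
\]
is positive on $S(x)$. Let $q$ minimize $g$ on $S(x)$, and put
$a_i=\max\{0,\ip{q}{x-y_i}\}$. For each $p\in S(x)$, the derivative of $g$ at
$q$ in the direction $p-q$ is nonnegative, that is,
\[
 \sum_i a_i\ip{p}{x-y_i}\ \ge\ \sum_i a_i\ip{q}{x-y_i}=g(q)>0 .
\]
Thus \eqref{eq:weak} fails at $y=\sum_i a_iy_i/\sum_i a_i\in N$, a
contradiction.
\end{proof}

\section{Existence results}\label{sec:exist}

We first show that (E) needs a further hypothesis.

\begin{example}\label{ex:line}
Let $X=\R$, $T\equiv\{1\}$ and $K\equiv C$, with $C=\R$ or $C=\,]0,1[$. All the
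hypotheses of (E) hold. Every $x\in C$ is a limit of points $y\in C$ with
$y-x<0$, so there is no local solution of either kind.
\end{example}

The same data refute the underlying results on variational inequalities
\cite[Theorems 4.1 and 4.2]{AC}. (For $C=\,]0,1[$, the coercivity condition of
the latter holds with the compact set $[0,1]$.) The proofs of local existence in
\cite{AC} solve the problem on $C\cap U$ for a bounded neighbourhood $U$. But if
$U$ is open, that problem may have no solution. If $U$ is closed, its solutions
may lie on the boundary of $U$ and fail to be local solutions on $C$.

For quasi-variational inequalities, compactness alone does not help.

\begin{example}\label{ex:square}
In $\R^3$, let $T(a,b,c)=\{(b,-a,1)\}$. This map is monotone, continuous and
nowhere zero, hence quasimonotone and locally upper sign-continuous. Put
\[
 v_0=v_4=(1,-1,0),\quad v_1=(1,1,0),\quad v_2=(-1,1,0),\quad v_3=(-1,-1,0).
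\]
Let $K(x)=[v_k,v_{k+1}]$ if $x\in[v_k,v_{k+1}[$, and $K(x)=\{v_0\}$ for all
other $x$. The values of $K$ are compact and convex, and $FP(K)$ is the
perimeter of a square. At $z\in[v_k,v_{k+1}[$, any neighbourhood that omits
$v_{k+1}$ is a neighbourhood of reproducibility. However,
$\ip{y^*}{v_{k+1}-v_k}=-2$ for all $y\in[v_k,v_{k+1}]$ and $y^*\in T(y)$. Every
$y\in\,]z,v_{k+1}]$ therefore violates both inequalities at $z$, and there is no
local solution of either kind.
\end{example}

\begin{definition}
We say that $T$ is \emph{coercive} on $C\subset X$ if there are a weakly compact
convex set $W\subset C$ and a point $x_0\in W$ such that
\begin{equation}\label{eq:coer}
 \ip{y^*}{y-x_0}\ge0\qquad\text{for all }y\in C\setminus W,\ y^*\in T(y).
\end{equation}
\end{definition}

The inequality is not strict. Every map is coercive on a nonempty weakly compact
convex set.

\begin{theorem}\label{thm:VI}
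If $T$ is quasimonotone and coercive on a convex set $C$, then
$LMVI(T,C)\ne\emptyset$.
\end{theorem}

\begin{proof}
Call $(x,f)$ a \emph{cut} if $x\in C$, $f:X\to\R$ is convex and continuous, and
\[
 y\in C,\quad f(y)>0,\quad y^*\in T(y)\quad\Longrightarrow\quad
 \ip{y^*}{y-x}\ge0 .
\]
By quasimonotonicity, $(x,\ip{x^*}{\cdot-x})$ is a cut whenever $x\in C$ and
$x^*\in T(x)$. By coercivity, $(x_0,d(\cdot,W))$ is a cut.

If $W$ meets $MVI(T,C)$, we are done. Otherwise the weakly open sets
$\{\ip{x^*}{\cdot-x}>0\}$, with $x\in C$ and $x^*\in T(x)$, cover $W$. Finitely
many of them suffice, and $d(\cdot,W)$ is positive outside $W$. Hence there are
cuts $(x_1,f_1),\dots,(x_n,f_n)$ such that
\[
 \varphi:=\max_i f_i>0\quad\text{on}\quad P:=\conv\{x_1,\dots,x_n\}\subset C .
\]
Choose such a family with $n\ge1$ smallest, and let $u$ minimize $\varphi$ on
$P$.

We claim that $f_j(u)>0$ for every $j$. Suppose that $f_j(u)\le0$. Then $n\ge2$,
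and the minimality of $n$ gives $v\in P$ with $f_i(v)\le0$ for all $i\ne j$. At
$u_t=(1-t)u+tv$, convexity yields
\[
 f_i(u_t)\le(1-t)\varphi(u)\quad(i\ne j),\qquad f_j(u_t)\le tf_j(v).
\]
Since $\varphi(u)>0$, we get $\varphi(u_t)<\varphi(u)$ for small $t>0$. This
contradiction proves the claim.

Thus $V=\{y:f_i(y)>0\text{ for all }i\}$ is a neighbourhood of $u$. If
$y\in C\cap V$ and $y^*\in T(y)$, then $\ip{y^*}{y-x_i}\ge0$ for every $i$. As
$u$ is a convex combination of the $x_i$, it follows that $\ip{y^*}{y-u}\ge0$.
\end{proof}

Here is the corrected form of (E).

\begin{theorem}\label{thm:main}
Let $X$ be a Banach space and $T:X\tto X^*$ be quasimonotone. Let $K:X\tto X$
have locally convex values and be locally reproducible on $FP(K)$. Then
\[
 LMQVI(T,K)\ne\emptyset\quad\Longleftrightarrow\quad
 T\text{ is coercive on some convex $K$-open set.}
\]
If $T$ is locally upper sign-continuous, then $LMQVI(T,K)\subset LSQVI(T,K)$, so
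the same condition gives $LSQVI(T,K)\ne\emptyset$.
\end{theorem}

\begin{proof}
Sufficiency follows from Theorem \ref{thm:VI} and \eqref{eq:incl}.

Now let $x\in LMQVI(T,K)$ and $C=K(x)\cap B(x,r)$. For small $r$, the set $C$ is
convex, it is $K$-open by Proposition \ref{prop:open}, and $x\in MVI(T,C)$. So
\eqref{eq:coer} holds with $W=\{x\}$ and $x_0=x$. If $T$ is locally upper
sign-continuous, then for small $r$ it has a convex-valued admissible submap on
$C$, and Lemma \ref{lem:MS} gives $x\in LSQVI(T,K)$.
\end{proof}

The necessity part is immediate, and serves to show that no valid case of (E) is
lost. We end with conditions that can be checked without knowing a solution.
Only here do we use the Tietze--Nakajima--Klee theorem: \emph{a closed,
connected, locally convex subset of a topological vector space is convex}
(\cite{Klee}; see also \cite[Theorem 2.3]{BOR}).

\begin{corollary}\label{cor:geom}
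Assume the hypotheses of (E). Let $A$ be either $FP(K)$, or a value $K(z)$ such
that $K(x)=K(z)$ for all $x\in K(z)$. Suppose that $A$ is nonempty, closed and
locally convex, and that some connected component $C$ of $A$ satisfies one of
the following:
\begin{enumerate}[label=\upshape\alph*)]
\item $C$ is bounded;
\item there is $x_0\in C$ with $\ip{y^*}{y-x_0}\ge0$ for all $y\in C$ of
sufficiently large norm and all $y^*\in T(y)$.
\end{enumerate}
Then both conclusions of (E) hold.
\end{corollary}

\begin{proof}
Since $A$ is closed and locally connected, $C$ is closed in $X$ and open in $A$.
So $C$ is locally convex, hence convex. It is $K$-open, by Proposition
\ref{prop:open} for the first choice of $A$ and by definition for the second.
Let $W$ be the intersection of $C$ with a large closed ball. By reflexivity $W$
is weakly compact, and \eqref{eq:coer} holds.
\end{proof}

In particular, taking $K$ constant, \cite[Theorems 4.1 and 4.2 b)]{AC} become
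true when the constraint set is closed and has a bounded component.

\section{Stability of local solutions}\label{sec:stab}

Let $\Lambda$ and $\Omega$ be Banach spaces, $T:X\times\Lambda\tto X^*$ and
$K:\Omega\tto X$. Two solution maps are considered in \cite{AC}. A point
$x\in K(\mu)$ belongs
\begin{itemize}
\item to $L^*(\lambda,\mu)$ if, for some $r>0$, a single
$x^*\in T(x,\lambda)\setminus\{0\}$ satisfies $\ip{x^*}{y-x}\ge0$ for all
$y\in K(\mu)\cap B(x,r)$;
\item to $L^w(\lambda,\mu)$ if, for some $r>0$, each
$y\in\inter K(\mu)\cap B(x,r)$ admits an $x^*\in T(x,\lambda)$ with
$\ip{x^*}{y-x}>0$.
\end{itemize}
We call $r$ a \emph{radius} of the solution. A nonzero functional has no minimum
on an open set, so $L^*\subset L^w$, with the same radii. The hypotheses of
\cite[Theorem 5.1]{AC} are that $L^w$ has nonempty values and that, for all
$\lambda$ and $\mu$:
\begin{enumerate}[label=\roman*)]
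\item $K(\mu)$ is locally convex and has nonempty interior;
\item $T(\cdot,\lambda)$ is quasimonotone on $K(\mu)$, and for each
$x\in K(\mu)\cap\dom T(\cdot,\lambda)$ it has an admissible submap on
$K(\mu)\cap B(x,\rho)$ for small $\rho$;
\item if $(y_n,z_n,\lambda_n,\mu_n)\to(y,z,\lambda,\mu)$ with
$y_n\in\inter K(\mu_n)$, $z_n\in K(\mu_n)$, $y\in\inter K(\mu)$ and
$z\in K(\mu)$, then
\[
 \sup_{p\in T(y,\lambda)\setminus\{0\}}\ip{p}{z-y}\le
 \liminf_n\ \sup_{p\in T(y_n,\lambda_n)\setminus\{0\}}\ip{p}{z_n-y_n};
\]
\item if $\mu_n\to\mu$, then $K(\mu_n)\to K(\mu)$ in the sense of Mosco: every
point of $K(\mu)$ is a limit of points $y_n\in K(\mu_n)$, and weak subsequential
limits of points $y_n\in K(\mu_n)$ lie in $K(\mu)$.
\end{enumerate}
The stated conclusion is that $L^w$ has a closed graph, and that $L^*$ has one
too if the submaps are convex-valued. There are two separate obstructions. The
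first is that radii may shrink.

\begin{example}\label{ex:merge}
Let $X=\Lambda=\Omega=\R$, $T\equiv\{1\}$ and
$K(\mu)=[0,1]\cup[1+|\mu|,2+|\mu|]$. All the hypotheses hold, with convex-valued
submaps. Both solution sets equal $\{0,1+|\mu|\}$ for $\mu\ne0$, and $\{0\}$ for
$\mu=0$. Neither graph is closed.
\end{example}

The second is that, with nonconvex submaps, the strict inequality may be lost in
the limit.

\begin{example}\label{ex:strict}
In $\R^2$, let $K\equiv([0,1]\cup[2,3])\times[-1,1]$. For $\lambda\in\R$, put
$T(y,\lambda)=\{y\}$ if $y\ne0$, and
$T(0,\lambda)=\{(|\lambda|,1),(|\lambda|,-1)\}$. The map $T(\cdot,\lambda)$ is
quasimonotone, because the identity is monotone and $\ip{y}{y-0}\ge0$. It is its
own admissible submap, because it is continuous away from $0$ and
\[
 \max_{p\in T(0,\lambda)}\ip{p}{y}=|\lambda|y_1+|y_2|\ge0\qquad(y\in K).
\]
Condition iii) holds since $0\notin\inter K$, and $(2,0)$ always belongs to
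$L^w$. The displayed formula shows that $0\in L^w(\lambda,\mu)$ with every
radius if $\lambda\ne0$, while $0\notin L^w(0,\mu)$.
\end{example}

\begin{theorem}\label{thm:stab}
Assume i)--iv), and that
$K(\mu)=\cl\inter K(\mu)\subset\dom T(\cdot,\lambda)$ for all $\lambda,\mu$. Let
$(x_n,\lambda_n,\mu_n)\to(x,\lambda,\mu)$, where the solutions
$x_n\in L^w(\lambda_n,\mu_n)$ have a common radius $r$. Then $x\in K(\mu)$, and
each $y\in K(\mu)$ near $x$ admits an $x^*\in T(x,\lambda)\setminus\{0\}$ with
$\ip{x^*}{y-x}\ge0$. If the submaps are convex-valued, then
$x\in L^*(\lambda,\mu)\subset L^w(\lambda,\mu)$.
\end{theorem}

\begin{proof}
By iv), $x\in K(\mu)$. Choose $\rho\in\,]0,r[$ such that
$D=K(\mu)\cap B(x,\rho)$ is convex and carries an admissible submap $S$ of
$T(\cdot,\lambda)$. The set $\inter D$ is dense in $D$.

Let $y\in\inter D$. By iv) and the density of the interiors, there are
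$y_n\in\inter K(\mu_n)$ with $y_n\to y$. For large $n$ we have
$y_n\in B(x_n,r)$, so $\ip{x_n^*}{y_n-x_n}>0$ for some
$x_n^*\in T(x_n,\lambda_n)$. Quasimonotonicity gives $\ip{p}{x_n-y_n}\le0$ for
all $p\in T(y_n,\lambda_n)$. By iii), $\ip{y^*}{y-x}\ge0$ for all $y^*\in S(y)$.

Apply Lemma \ref{lem:MS} on the convex set $N=\{x\}\cup\inter D$. Its
conclusions extend from $N$ to $D$ by continuity, since the $w^*$-compact set
$S(x)$ is norm bounded.
\end{proof}

The common radius is automatic if the sets $K(\mu_n)\cap B(x_n,r)$ are convex
for a fixed $r$. Indeed, for an interior point $y$ of such a set, the whole
segment $]x_n,y]$ is interior, and the sign of $\ip{x^*}{\cdot-x_n}$ is constant
on it. So the theorem includes the closedness of both maps when $K$ and the
submaps are convex-valued and $T$ has nonempty values. That convex case goes
back to Ait Mansour and Aussel \cite{AMA}, and the passage to the limit above is
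the one used there and in \cite{AC}.

\section{Application to Single-Leader-Local-Multi-Follower games}
\label{sec:game}

All spaces are now finite-dimensional. Given the leader's decision $x$, call
$y=(y_1,\dots,y_M)$ a \emph{local equilibrium of radius $r$} if each $y_i$
belongs to $K_i(y_{-i},x)$ and minimizes $\theta_i(\cdot,y_{-i},x)$ on
$K_i(y_{-i},x)\cap B(y_i,r)$. The leader minimizes $F(x,y)$ over the pairs in
$C_1\times C_2$ such that $y$ is a local equilibrium of some radius. A solution
is asserted to exist in \cite[Theorem 6.5]{AC}. The merging of components in
Example \ref{ex:merge} refutes this as well, even for compact $C_1$ and $C_2$.

\begin{example}
Take one follower, $C_1=[0,1]$, $C_2=[0,3]$, and
\[
 \theta(y,x)=y,\qquad K(y,x)=[0,1]\cup[1+x,2+x],\qquad F(x,y)=x+|y-1| .
\]
The functions are continuous. The map $K$ is lower semicontinuous, has compact
graph and does not depend on $y$, so $\R$ is a neighbourhood of reproducibility.
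As $x$ varies, its fixed points fill the closed set $[0,3]$. The gap function of
\cite{AC} is $V(y,x)=\sup_{z\in K(y,x)}(y-z)=y$. It is linear, and its
normalized normal operator is the constant $\{1\}$, which satisfies iii). Thus
the hypotheses of \cite[Theorem 6.5]{AC} hold.

The feasible pairs are $(x,0)$, where $F\ge1$, and $(x,1+x)$ with $x>0$, where
$F=2x$. The infimum $0$ is not attained.
\end{example}

With a common radius, the usual argument for global equilibria (see \cite{ASv})
applies. It needs no gap function and no reproducibility. Unlike \cite{AC},
however, we assume lower semicontinuity of $K_i$ in all its variables.

\begin{proposition}
Let $C_1,C_2$ be compact, $F$ lower semicontinuous, each $\theta_i$ continuous,
and each $K_i$ lower semicontinuous with closed graph. If the leader has a
minimizing sequence whose local equilibria have a common radius $r$, then the
game has a solution.
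\end{proposition}

\begin{proof}
Pass to a subsequence $(x^n,y^n)\to(x,y)\in C_1\times C_2$. Closedness gives
$y_i\in K_i(y_{-i},x)$. Any $z\in K_i(y_{-i},x)\cap B(y_i,r)$ is a limit of
points $z^n\in K_i(y^n_{-i},x^n)$, which lie in $B(y_i^n,r)$ for large $n$.
Letting $n\to\infty$ in
$\theta_i(y_i^n,y_{-i}^n,x^n)\le\theta_i(z^n,y_{-i}^n,x^n)$ shows that $(x,y)$
is feasible. It is optimal because $F$ is lower semicontinuous.
\end{proof}

\section{Conclusions}

Local reproducibility reduces a quasi-variational inequality to variational
inequalities, but does not by itself produce a solution. Under the hypotheses of
(E), what is missing is exactly coercivity on a convex $K$-open set. Once this
is assumed, existence follows from compactness and convex minimization. The
statements on stability and on games need control of the radii of local
solutions. For these two we have given sufficient conditions only.

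\end{document}
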